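\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\pf}{\noindent{\bf Proof:\ \ }}
\newcommand{\eop}{\mbox{$\Box$}\medskip}

\title{Short proofs for online cake cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Walsh showed that a deterministic procedure which must give away some
cake before the last agent arrives cannot guarantee proportionality,
envy freeness or equitability. We prove this in a few lines, with one
instance on which all three properties fail. We also give a single
proof of his classification of the online cut-and-choose, moving knife
and mark-and-choose procedures. One invariant yields the properties
that they have, and one further example rules out the rest. The
classification holds for any $n \geq 3$ agents, with between $2$ and
$n-1$ of them watching the moving knife.
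\end{abstract}

\section{Introduction}

\begin{quote}
{\em Your first guests like every part of the cake equally. One of
them goes home with a slice. Then the last guest walks in, and that
slice turns out to be the only thing they wanted.}
\end{quote}

The last guest gets nothing of value. They have less than a
proportional share, they envy the guest who left, and they are less
satisfied than that guest. This is essentially our whole proof of the
impossibility theorem for online cake cutting, which is Proposition~1
of Walsh~\cite{w11} and Theorem~1 of the preliminary
version~\cite{w10}. The awkward last guest is Walsh's idea. Both of
his proofs, however, go on to a second construction to deal with
equitability. We observe that making the early guests indifferent
removes the need for it.

Walsh's other principal results say which weaker properties are
achieved by three particular procedures
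\cite[Propositions~3--5]{w11}. Here there is more to simplify. He
gives a separate argument for each procedure and uses three numerical
counterexamples. We give one argument, and one example in which no two
agents want the same cake. None of our proofs relies on an earlier
result.

\section{Online cake cutting}

We use the model of \cite{w11}. The cake is $[0,1]$. A {\em piece} is
a finite union of intervals of positive length, with endpoints
ignored, and $|X|$ is the length of a piece $X$. Agents $1,\ldots,n$
arrive in this order. Agent $i$ has a non-negative additive valuation
$v_i$ with $v_i([0,1])=1$. As usual, $v_i([0,x])$ is continuous in
$x$, so that agents can cut slices of a prescribed value.

\begin{definition}[Online procedure]
A procedure divides the cake into disjoint pieces $S_1,\ldots,S_n$.
Agent $i$ receives $S_i$ in one go, at some time after arriving, and
then departs. Each decision is determined by $n$ and the valuations
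declared by the agents who have arrived so far. The procedure is
{\em online} iff some agent always departs with a non-empty piece
before agent $n$ arrives.
\end{definition}

An agent who acts on their true valuation is {\em sincere}. Agents are
sincere except where we discuss lying.

\section{Fairness properties}

A procedure has one of the following properties iff the stated
condition holds on every instance.

\begin{description}
\item[Proportionality:] $v_i(S_i) \geq \frac1n$ for all $i$.
\item[Envy freeness:] $v_i(S_i) \geq v_i(S_j)$ for all $i,j$.
\item[Equitability:] $v_i(S_i) = v_j(S_j)$ for all $i,j$.
\item[Efficiency:] {\em Pareto optimality} requires that no other
division helps one agent without harming another. {\em Weak} Pareto
optimality requires only that no other division helps every agent.
\item[Truthfulness:] No agent gains by lying. {\em Weak} truthfulness
requires only that, for each agent and each valuation of theirs, there
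are valuations of the others against which no lie gains anything.
\end{description}

The first three properties are out of reach, and can be made to fail
together.

\begin{proposition}\label{p:imp}
For every online procedure with $n \geq 2$ agents, there is an instance
on which its division is not proportional, not envy free and not
equitable.
\end{proposition}

\pf
Let agents $1,\ldots,n-1$ value each piece at its length. One of them,
say $i$, departs with a non-empty piece $S_i$ before agent $n$ arrives.
Since neither $i$ nor $S_i$ depends on $v_n$, we may take
$v_n(X)=|X \cap S_i|/|S_i|$. Then $v_n(S_n)=0$, which is smaller than
each of
\[
\tfrac1n, \qquad v_n(S_i)=1, \qquad v_i(S_i)=|S_i|.
\]
These three comparisons violate proportionality, envy freeness and
equitability respectively.
\eop

Walsh's arguments touch on two variants of the model. Neither is
needed above, and each takes only a small change. First, we might
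insist that every non-empty piece has positive value. We then put
$\epsilon=|S_i|/n$ and replace $v_n(X)$ by
$(1-\epsilon)v_n(X)+\epsilon|X|$. Agent $n$ gets less than $\epsilon$,
whilst $\frac1n$, $v_n(S_i)$ and $v_i(S_i)$ are all at least $\epsilon$.
Second, \cite{w10} permits waste and lets the early agent $i$ depart
with nothing, provided that somebody receives cake. Waste does not
affect our proof. If $S_i$ is empty, let agent $n$ also value by
length. Agent $i$ then gets zero and another agent gets a piece that
everyone values, so all three properties fail again.

\section{Online properties}

In view of this impossibility, Walsh introduced properties which take
account of when agents arrive. Suppose that cake $R$ remains and that
$m$ agents are unserved, counting those still to come. We call
\[
s_i = v_i(R)/m
\]
the current {\em share} of agent $i$.

\begin{description}
\item[Weak proportionality:] Each agent's piece is worth at least the
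share that they had on arrival.
\item[Weak envy freeness:] No agent prefers a piece allocated after
their arrival to their own.
\item[Immediate envy freeness:] No agent prefers a piece allocated in
their presence to their own.
\item[Order monotonicity:] No agent loses value by being moved earlier
in the arrival order, the order of the others being unchanged.
\end{description}

\section{Online cut-and-choose, moving knife and mark-and-choose}

Let $n \geq 3$. Each of Walsh's procedures works in rounds, and one
agent departs per round. In round $n$, the only agent left takes $R$.
The earlier rounds run as follows. A {\em left slice} is a piece of
the form $R \cap [0,x]$, and ties may be broken in any way.

\begin{description}
\item[Cut-and-choose:] The waiting agent (initially agent 1) cuts a
left slice worth their share. The next agent arrives, and takes it if
it is worth at least their own share. Otherwise the cutter takes it.
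\item[Moving knife:] Fix $k$ with $2 \leq k<n$. The earliest
$\min(k,m)$ unserved agents are present. A knife moves rightwards until
the left slice is worth the share of one of them, and that agent takes
it.
\item[Mark-and-choose:] The waiting agent (initially agent 1) marks $R$
into $m$ consecutive pieces, each worth their share. The next agent
arrives, picks a piece that they themselves value least, and gives it
to the marker.
\end{description}

The bounds $n \geq 3$ and $k<n$ just say that the first round ends
before agent $n$ arrives. The piece allocated in that round is worth
at least $\frac1n$ to its recipient, so all three procedures are online.

\begin{example}\label{ex}
Split the cake, from left to right, into equal segments
$I_0,\ldots,I_n$. Each agent $i<n$ values only $I_i$. Agent $n$ values
$I_0$ at $\frac25$ and $I_n$ at $\frac35$. Value is uniform within each
segment.

Under any of the procedures, {\em in round $i<n$ all cuts or marks fall
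inside $I_i$, agent $i$ departs with exactly their share, and the
rightmost piece stays behind.} Indeed, by induction, round $i$ starts
with $I_i,\ldots,I_n$ intact and with agent $i$ the earliest unserved
agent. All unserved agents thus have positive shares, and agent $i$
cuts or marks only inside $I_i$. In the first two procedures, agent
$i$'s left slice is worthless to the others present, because $I_0$ is
taken before agent $n$ arrives. So it goes to agent $i$. In the third,
the rightmost piece contains $I_{i+1}$. It is worth more than $\frac12$
to agent $i+1$, who therefore gives away another piece.

Hence each agent $i<n$ gets value $\frac{1}{n-i+1} \leq \frac12$. Agent
$n$ gets the cake to the right of a point in $I_{n-1}$, which is worth
$\frac35$.
\end{example}

We can now prove Propositions~3, 4 and~5 of \cite{w11} together.

\begin{proposition}\label{p:class}
Let $n \geq 3$ and, for the moving knife, $2 \leq k<n$. All three
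procedures satisfy weak proportionality, immediate envy freeness and
weak truthfulness. All three fail proportionality, envy freeness, weak
envy freeness, equitability, Pareto optimality, weak Pareto optimality,
truthfulness and order monotonicity.
\end{proposition}

\pf
Suppose a sincere agent $i$ is present when a piece $S$ is allocated.
Whatever the others do, the rules of each procedure give
\begin{equation}\label{e:rule}
v_i(S) \geq s_i \ \mbox{ if $i$ receives $S$,} \qquad
v_i(S) \leq s_i \ \mbox{ otherwise.}
\end{equation}
(In mark-and-choose, the least of $m$ pieces is worth at most their
average.) When $m \geq 2$, removing $S$ changes a share $s_i$ to
\begin{equation}\label{e:next}
\frac{m s_i - v_i(S)}{m-1} \; = \; s_i + \frac{s_i - v_i(S)}{m-1}.
\end{equation}
So {\em a sincere agent's share never falls whilst they are present}.
By (\ref{e:rule}), their own piece is worth at least their final
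share. It is therefore worth at least their share on arrival, and at
least as much as any piece that they saw allocated. This is weak
proportionality and immediate envy freeness.

For weak truthfulness, let the other agents be sincere and have the
same valuation as agent $i$. All agents then have the same share $s$,
initially $\frac1n$. Until $i$ is served, every piece goes to a sincere
agent, so $s$ does not rise, by (\ref{e:rule}) and (\ref{e:next}).
Agent $i$ is served either last or in the presence of another, sincere,
agent. In both cases they get at most $s \leq \frac1n$, however they
behave. If $i$ is sincere too, this bound applies to all $n$ agents.
Their values sum to 1, so each gets exactly $\frac1n$. Thus no lie
gains anything.

Proportionality, envy freeness and equitability fail by
Proposition~\ref{p:imp}. The other properties fail in Example~\ref{ex}.

\begin{description}
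\item[(Weak) Pareto optimality:] Nobody gets more than $\frac35$, yet
giving all agents their own segments gives everybody 1.
\item[Weak envy freeness:] Agent 1 gets $\frac1n$ and values the rest
of $I_1$ at $1-\frac1n>\frac1n$. All later cuts and marks lie to the
right of $I_1$, so one agent receives all of this remainder.
\item[Truthfulness:] Let agent $n-1$ pretend to value only the right
half of $I_{n-1}$, uniformly. The induction in the example is
unchanged, but the last cut now falls three quarters of the way along
$I_{n-1}$. This agent gets $\frac34$ instead of $\frac12$.
\item[Order monotonicity:] Move agent $n$ to the front. In
mark-and-choose, they receive a piece that they marked. In the other
procedures, they receive their first left slice, since
$\frac1n<\frac25$ puts it inside $I_0$, which nobody else values.
Either way, they get $\frac1n$ instead of $\frac35$. \eop
\end{description}

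Walsh derives the agents' behaviour from risk aversion: each maximizes
the value that they can guarantee. The proof above covers this
formulation too. Started from any round in which agent $i$ takes part,
it shows that sincere play guarantees $s_i$, and that the others can
hold $i$ to $s_i$ by acting on $v_i$. Sincere play is therefore risk
averse. Conversely, any play that allows (\ref{e:rule}) to fail lets
the others hold $i$ below $s_i$, either at once or, by (\ref{e:next}),
from the next round. So risk averse agents obey (\ref{e:rule}).

\section{Related work}

The model, the procedures and the results reproved here are due to
Walsh \cite{w10,w11}. His are the only earlier proofs that we know of.
For a survey of later work on online fair division, see \cite{aw20}.

Both of Walsh's papers refute proportionality with a last agent who
values only cake that has already gone. In \cite{w11}, envy freeness is
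then excluded because it implies proportionality. Equitability has its
own proof by contradiction, which restricts to positive valuations,
shows that everyone receives cake, and builds a second valuation for
the last agent. In \cite{w10}, a second construction treats envy
freeness, and equitability is said to be similar.
Proposition~\ref{p:imp} keeps only the first construction. To classify
the procedures, Walsh uses one example with four agents and two with
three agents, and takes $k=2$ for the moving knife. Example~\ref{ex}
replaces these, and covers every admissible $n$ and $k$ and every way
of breaking ties.

The two ideas behind the positive half of Proposition~\ref{p:class}
are familiar from offline cake cutting. That waiting cannot reduce a
share is the usual reason why procedures like that of Dubins and
Spanier \cite{ds61} are proportional. Ortega and Segal-Halevi prove it
in this form for an offline procedure \cite[Lemma~1]{os19}. They also
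bound the value of a lie by giving everyone else the liar's true
valuation \cite[Lemma~3]{os19}; see too Bu, Song and Tao
\cite[Theorem~38]{bst21}. What we add is that condition~(\ref{e:rule})
lets both ideas run in all three online procedures at once.

\section{Conclusions}

One instance suffices to show that a deterministic online procedure is
not proportional, envy free or equitable. One invariant and one more
example then classify Walsh's three procedures. The positive half of
the classification uses only condition~(\ref{e:rule}) and the presence
of a second agent in every round but the last. Any other procedure
with these two features that divides the whole cake is therefore also
weakly proportional, immediately envy free and weakly truthful.

\begin{thebibliography}{9}

\bibitem{aw20}
M.~Aleksandrov and T.~Walsh.
Online fair division: a survey.
In {\em Proceedings of AAAI}, 2020. arXiv:1911.09488.

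\bibitem{bst21}
X.~Bu, J.~Song and B.~Tao.
On existence of truthful fair cake cutting mechanisms.
arXiv:2104.07387.

\bibitem{ds61}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly.
{\em American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem{os19}
J.~Ortega and E.~Segal-Halevi.
Obvious manipulations in cake-cutting.
arXiv:1908.02988.

\bibitem{w10}
T.~Walsh.
Online cake cutting.
Preliminary version, 2010. arXiv:1007.0614.

\bibitem{w11}
T.~Walsh.
Online cake cutting.
In {\em Algorithmic Decision Theory (ADT 2011)}, Lecture Notes in
Computer Science. Springer, 2011. arXiv:1106.5316.

\end{thebibliography}

\end{document}
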